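# OPTIMAL IMPULSE TIMES AND THE EXTREMA OF RIEMANN'S FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the timing of optimal impulses that violate the boundary conditions of a Schrödinger or hinged beam equation on $(0,\pi)$. The nonlinearity and running cost are of lower order. There is one effective terminal inequality, whose weight lies in $H^1$ and has equal nonzero end values. Every optimal impulse at an interior time, with an $H^1$ profile whose end values do not cancel, is shown to precede the terminal time by a rational multiple of $\pi$. A Gauss sum determines exactly which multiples can occur. The proof also shows that all local extrema of $\sum n^{-2}\sin n^2t$ lie at rational multiples of $\pi$.

## 1. Introduction

Maximum principles for systems with jumps were obtained in finite dimensions in [3, 14], among other papers. Yong and Zhang [15] proved one for semilinear evolution equations in which each impulse carries a fixed cost. Their conditions on the time $\tau_j$ of an impulse $\xi_j$, namely (2.23)–(2.24) of [15], contain the term $\langle\psi(\tau_j),A\xi_j\rangle$ and require $\xi_j\in\mathcal D(A)$. This requirement includes boundary conditions, so it fails even for a uniform blow on a hinged beam. We ask when such a blow should be struck.

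For the problems of Section 2 the answer is arithmetic. Suppose, for instance, that a beam is to be given a prescribed minimum momentum at time $T$ by uniform blows, each with a time-dependent fixed cost and a proportional cost. Then every optimal time in $(0,T)$ belongs to $T-\pi\mathbb Q$, whatever the initial state and the number of blows. We determine the rationals that can occur. We also show that some restriction on the terminal weight is needed: for a piecewise smooth weight, a rational multiple of $\pi\sqrt2$ can be optimal and stable under perturbation of the cost.

Our method is to move one impulse by $h$. This changes the cost by $o(|h|^{3/4})$, while the change in the constraint is governed by a series of Riemann's type. Such series are familiar from the Talbot effect [1]. Hardy [8] proved that Riemann's function has no finite derivative at irrational multiples of $\pi$. Its behaviour at rational multiples was described in [4, 7, 9, 13], and its Hölder exponents were determined by Duistermaat [4] and Jaffard [10]; see also [2].

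At irrational points those results concern the size of the increments and do not exclude a cusp, which is just what an optimal time would look like. The closest result we know is due to Eceizabarrena [5]. For a complex version of the function, he shows that the limiting secant directions at an irrational point contain some open set. That set could still lie in a half-circle.

Theorem 2.5 shows that, at every irrational point, the increments enter every half-plane by at least a fixed multiple of $|h|^{3/4}$. To our knowledge this is new, as is the resulting list of local extrema. The extrema of Takagi's function were listed by Kahane [11]. As in [4, 5], we use theta functions and continued fractions. The additional step is to follow the phase of the Gauss sums along the convergents.

## 2. Control problem

Let $X=L^2(0,\pi;\mathbb C)$, with $(x,y)=\int_0^\pi x\bar y\,d\sigma$. We regard $X$ as a real Hilbert space under $\langle x,y\rangle=\operatorname{Re}(x,y)$. Let $\Lambda=-d^2/d\sigma^2$ with Dirichlet conditions, $A=i\Lambda$ and $e_n=\sqrt{2/\pi}\sin n\sigma$. Thus $\mathcal D(A)=H^2\cap H^1_0$ and $e^{At}e_n=e^{in^2t}e_n$. We make the following assumptions.

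**(H1)** $K\subset X$ is a closed convex cone, $U$ is a separable metric space, $T>0$, $x_0,\varphi\in X$ and $\mu\in\mathbb R$.

**(H2)** For some $\nu>1/2$,
$$f(t,x,u)=g(t,\Lambda^{-\nu}x,u),\qquad f^0(t,x,u)=g^0(t,\Lambda^{-\nu}x,u).$$
The maps $g(t,z,u)\in X$ and $g^0(t,z,u)\in\mathbb R$, and their Fréchet derivatives $g_z,g^0_z$, are continuous on $[0,T]\times X\times U$. Moreover $g_z$ is bounded, and $g,g^0,g^0_z$ are bounded when $z$ is bounded.

**(H3)** $\ell:[0,T]\times K\to\mathbb R$ is $C^1$ and has a positive lower bound.

A control consists of a measurable $u:[0,T]\to U$ and finitely many pairs $(\tau_j,\xi_j)\in[0,T]\times K$. Its trajectory and cost are
$$x(t)=e^{At}x_0+\int_0^te^{A(t-s)}f(s,x(s),u(s))\,ds+\sum_je^{A(t-\tau_j)}\xi_j\chi_{[\tau_j,T]}(t),\tag{2.1}$$
$$J=\int_0^Tf^0(t,x(t),u(t))\,dt+\sum_j\ell(\tau_j,\xi_j).\tag{2.2}$$

**Problem P.** Minimise $J$ subject to $\langle x(T),\varphi\rangle\ge\mu$.

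This is Problem CI of [15] with a fixed initial state and a half-space as target. Let $\bar u,(\bar\tau_j,\bar\xi_j)$ be an optimal control, with trajectory $\bar x$ and cost $\bar J$. Put $H(t,x,u)=\langle\psi(t),f(t,x,u)\rangle-f^0(t,x,u)$, where $\psi$ solves the linear equation
$$\psi(t)=\int_t^Te^{A^*(s-t)}H_x(s,\bar x(s),\bar u(s))\,ds .$$
Without the terminal constraint, the maximum principle would read
$$H(t,\bar x(t),\bar u(t))=\max_{u\in U}H(t,\bar x(t),u)\quad\text{almost everywhere},\tag{2.3}$$
$$\langle\psi(\bar\tau_k)-\ell_\xi(\bar\tau_k,\bar\xi_k),\xi-\bar\xi_k\rangle\le0\quad\text{for all }\xi\in K\text{ and all }k.\tag{2.4}$$
We call the constraint *effective* if (2.3) or (2.4) fails.

Fractions $p/q$ are always reduced, with $q\ge1$. For odd $q$, define the eighth root of unity
$$G(p,q)=e^{i\pi pq/4}\Big(\frac{2p}{q}\Big)\varepsilon_q .$$
Here the bracket is the Jacobi symbol, and $\varepsilon_q$ is $1$ or $i$ according as $q\equiv1$ or $3\pmod 4$. For $c\in\mathbb C\setminus\{0\}$, set
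$$\mathcal S(c)=\Big\{\frac{\pi p}{4q}:\ q\text{ is even, or }q\text{ is odd and }|\arg(cG(p,q))|\le\frac\pi4\Big\}.\tag{2.5}$$

**Theorem 2.1.** *Let (H1)–(H3) hold, with $\varphi\in H^1(0,\pi)$ and $\varphi(0)=\varphi(\pi)$. Consider an optimal control of Problem P at which the constraint is effective. If $0<\bar\tau_j<T$, $\bar\xi_j\in H^1(0,\pi)$ and*
$$c=\big(\bar\xi_j(0)+\bar\xi_j(\pi)\big)\overline{\varphi(0)}\ne0,$$
*then $T-\bar\tau_j\in\mathcal S(c)$. In particular, $T-\bar\tau_j$ is a rational multiple of $\pi$.*

**Remark 2.2.** If $f^0$ does not depend on $x$, then $\psi=0$. The constraint is then effective as soon as $\langle\ell_\xi(\bar\tau_k,\bar\xi_k),\bar\xi_k\rangle\neq0$ for one $k$.

For example, the substitution $x=y_t+i\Lambda y$ puts the hinged beam
$$y_{tt}+y_{\sigma\sigma\sigma\sigma}=\gamma(t,y,u)+\sum_j\lambda_j\delta_{\tau_j}(t),\qquad\lambda_j\ge0,$$
in the form (2.1), with $K=\mathbb R_+\cdot1$. Suppose that $\gamma,\gamma_y$ are continuous and that $\gamma_y,\gamma(t,0,u)$ are bounded. Then $f$ satisfies (H2) for $1/2<\nu<3/4$, because $\Lambda^{\nu-1}$ maps $X$ boundedly into $C[0,\pi]$. With $\varphi=1$, the constraint is a lower bound on the momentum. If $f^0=f^0(t,u)$ and $\ell=a(t)+\lambda$, Theorem 2.1 applies to every optimal blow in $(0,T)$.

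To discuss sharpness, we use *model problems*. These have $f=f^0=0$, $x_0=0$, $\mu=1$, $K=\mathbb R_+\xi^*$ and $\ell(t,\lambda\xi^*)=a(t)+\lambda$, with $a$ positive and $C^1$. Their constraint is effective by Remark 2.2. A model problem *selects* $s$ if its only optimal impulse control is a single impulse at time $T-s$. It *locks at* $s$ if this stays true under all $C^1$-small changes of $a$.

**Theorem 2.3.** (i) *Let $c\neq 0$ and $s\in\mathcal S(c)\cap(0,T)$. Some model problem with $\xi^*=1$ and smooth $\varphi$, $\varphi(0)=\varphi(\pi)=\bar c/2$, selects $s$. If $q$ is odd and the inequality in (2.5) is strict, it can be chosen to lock at $s$.*

(ii) *There is an integer $N$ such that some model problem with $\xi^*=\pi-\sigma$ and piecewise smooth $\varphi$ locks at $\pi\sqrt2/N\in(0,T)$.*

The energy cost does not satisfy (H2). For it we have a result about two impulses, which we have not been able to extend to three or more.

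**Theorem 2.4.** *Let (H1) and (H3) hold. Suppose that $f=0$, $f^0=|x-x_d(t)|^2$, $x_d\in C([0,T];\mathcal D(A))$, $x_0\in\mathcal D(A)$, that $K$ consists of constant functions, and that there is no terminal constraint. If an optimal control has exactly two impulses $\lambda_1,\lambda_2$, at times $\tau_1<\tau_2$, then $\tau_2-\tau_1\in\mathcal S(-\lambda_1\bar\lambda_2)$.*

Theorems 2.1 and 2.4 rest on a property of the functions
$$R(t)=\sum_{n\ge1}\frac{e^{in^2t}}{n^2},\qquad R_{\rm o}(t)=\sum_{n\ge1,\ n\text{ odd}}\frac{e^{in^2t}}{n^2}.$$

**Theorem 2.5.** *Let $S$ be $R$ or $R_{\rm o}$. For every $t\notin\pi\mathbb Q$ and every $c\in\mathbb C$,*
$$\limsup_{h\to0}\frac{\operatorname{Re}\,c\,[S(t+h)-S(t)]}{|h|^{3/4}}\ \ge\ \frac{|c|}{250}.$$

The exponent cannot be lowered, since $R$ has Hölder exponent $3/4$ almost everywhere [10].

**Corollary 2.6.** *The local maxima of $\sum n^{-2}\sin n^2t$ are exactly the points $\pi p/q$ with $pq$ even for which $q^{-1/2}\sum_{n=0}^{q-1}e^{i\pi n^2p/q}$ equals $e^{i\pi/4}$ or $i$. The local minima are exactly those for which it equals $e^{-i\pi/4}$ or $-i$.*

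## 3. Proof of the oscillation theorem

All powers are principal. For $\operatorname{Im}z>0$, let
$$\theta_3(z)=\sum_{n\in\mathbb Z}e^{i\pi n^2z},\qquad\theta_2(z)=2\sum_{n\ge1,\ n\text{ odd}}e^{i\pi n^2z/4}.$$
Fix $\vartheta\in\{\theta_3,\theta_2\}$. Its primitive is, respectively,
$$F(z)=z+\frac2{i\pi}R(\pi z)\qquad\text{or}\qquad F(z)=\frac8{i\pi}R_{\rm o}(\pi z/4).$$
In both cases $F$ is continuous on the closed half-plane.

Call $r=p/q$ a *spiral point* if $pq$ is odd (for $\theta_3$) or if $q$ is even (for $\theta_2$). Otherwise call it a *corner*. The transformation law of the theta functions [12, Chapter 10] says that
$$\vartheta(r+\zeta/q^2)=\omega(r)\,q^{1/2}(-i\zeta)^{-1/2}\,\vartheta_r(w_r-1/\zeta).\tag{3.1}$$
Here $\omega(r)^8=1$, $w_r$ is real, and the map $r+\zeta/q^2\mapsto w_r-1/\zeta$ comes from $SL_2(\mathbb Z)$. Also $\vartheta_r=\theta_3$ at corners and $\vartheta_r=\theta_2$ at spiral points.

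In particular, as $y\downarrow0$, $\vartheta(r+iy)\sim\omega(r)(qy)^{-1/2}$ at a corner. At a spiral point, $\vartheta$ has nontangential limit $0$.

Two fractions are *neighbours* if $|p'q-pq'|=1$. For parity reasons, every neighbour of a spiral point is a corner.

**Lemma 3.1.** *If $r<r'$ are neighbours and both are corners, then $\omega(r')=e^{i\pi/4}\omega(r)$.*

*Proof.* The map $w$ in (3.1) sends $r$ to $\infty$, so it sends $r'$ to an integer $n$. Moreover
$$w(r'+iy)=n+iy\,w'(r')+O(y^2),\qquad w'(r')>0 .$$
If $n$ were odd, (3.1) would give $\vartheta(r'+iy)\to0$, which is false. So $n$ is even, and the argument of $\theta_3(w(r'+iy))$ tends to $0$. Since $r'>r$, the argument of the factor $(-i\zeta)^{-1/2}$ tends to $\pi/4$. ∎

Next put $\Phi_r(\zeta)=q^{3/2}[F(r+\zeta/q^2)-F(r)]$. The following lemma gives explicit constants in the expansions of [4, 9, 13].

**Lemma 3.2.** (i) *At a corner, $\Phi_r(\zeta)=2i\omega(r)(-i\zeta)^{1/2}+E(\zeta)$, where*
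$$|E(\zeta)|\le\frac\pi3|\zeta|^{3/2}\quad(\zeta\in\mathbb R),\qquad|E(2i)|<0.24 .$$
(ii) *At a spiral point,*
$$|\Phi_r(\zeta)|\le\pi|\zeta|^{3/2}\quad(\zeta\in\mathbb R),\qquad|\Phi_r(i)|<0.52,\qquad|\Phi_r'(i)|>0.91 .$$

*Proof.* By (3.1),
$$\Phi_r'(\zeta)=\omega(r)(-i\zeta)^{-1/2}\vartheta_r(w_r-1/\zeta).$$
The constant term of $\theta_3$ gives the main term in (i). Integrate the other terms from $0$ to $\zeta$ along the path $-1/(w+it)$, where $w=-1/\zeta$ and $t$ decreases from $\infty$ to $0$. An exponential of frequency $\lambda>0$, with coefficient of modulus one, contributes at most
$$\int_0^\infty e^{-\lambda(\operatorname{Im}w+t)}|w+it|^{-3/2}\,dt .$$
For real $\zeta$ this is at most $|\zeta|^{3/2}/\lambda$. For $\zeta=i/t_0$ it equals $\int_{t_0}^\infty e^{-\lambda t}t^{-3/2}dt$, which is at most $e^{-\lambda t_0}/(2t_0\sqrt\lambda)$ by the Cauchy–Schwarz inequality.

The frequencies are $\pi n^2$ in (i), and $\pi n^2/4$ with $n$ odd in (ii). Each has a coefficient of modulus $2$. Summation gives the bounds for real $\zeta$, and also
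$$|E(2i)|\le\frac2{\sqrt\pi}\sum_{n\ge1}\frac{e^{-\pi n^2/2}}n<0.24,\qquad|\Phi_r(i)|\le\frac2{\sqrt\pi}\sum_{n\text{ odd}}\frac{e^{-\pi n^2/4}}n<0.52 .$$
Finally, at a spiral point,
$$|\Phi_r'(i)|\ge2e^{-\pi/4}-2\sum_{n\ge3,\ n\text{ odd}}e^{-\pi n^2/4}>0.91 .\qquad∎$$

**Proof of Theorem 2.5.** Let $|c|=1$, let $v=\operatorname{Im}(cF)$, and let $\alpha$ be irrational. We show that
$$\liminf_{x\to\alpha,\ x\in\mathbb R}\frac{v(x)-v(\alpha)}{|x-\alpha|^{3/4}}\le-0.01 .\tag{3.2}$$
This implies the theorem, because both $\frac\pi2\pi^{-3/4}$ and $\frac\pi8(4/\pi)^{3/4}$ exceed $0.4$.

Suppose that (3.2) fails. Let $F_0$ be $F$ without its linear term, so that $F_0$ is bounded. Consider
$$W(z)=\operatorname{Im}c\,[F_0(z)-F_0(\alpha)]+\operatorname{Re}\big[0.03(-i(z-\alpha))^{3/4}+C(-i(z-\alpha))^{7/8}\big].$$
Since $3\cos(3\pi/8)>1$, we have $W\ge0$ on the real axis when $C$ is large. Also $W\to+\infty$ at infinity. By the minimum principle, $W\ge0$ on the half-plane.

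We can write $W=v-v(\alpha)+\operatorname{Re}\epsilon$, where $\epsilon$ is holomorphic and, near $\alpha$,
$$|\epsilon(z)|\le0.04|z-\alpha|^{3/4},\qquad|\epsilon'(z)|\le0.03|z-\alpha|^{-1/4}.$$

Let $r=p/q$ be a convergent of $\alpha$ with $q$ large. Put $\eta=q^2(\alpha-r)$, $d=|\eta|<1$ and $V=\operatorname{Im}(c\Phi_r)$. The function
$$q^{3/2}W(r+\zeta/q^2)=V(\zeta)-V(\eta)+q^{3/2}\operatorname{Re}\epsilon(r+\zeta/q^2)$$
is nonnegative and harmonic in $\zeta$. Evaluating it at $\zeta=0$ and $\zeta=2i$ gives
$$V(\eta)\le0.04\sqrt d,\tag{3.3}$$
$$V(\eta)-V(2i)\le0.08 .\tag{3.4}$$
By Harnack's inequality, the length of its gradient at $\zeta=i$ is at most its value there. Hence
$$|\Phi_r'(i)|\le|\Phi_r(i)|+|\Phi_r(\eta)|+0.09 .\tag{3.5}$$
At a corner, write $c\,\omega(r)=e^{i\beta(r)}$. Lemma 3.2(i) gives
$$V(\pm d)\ge2\sqrt d\Big(\cos\big(\beta\mp\tfrac\pi4\big)-\tfrac\pi6d\Big),\qquad V(2i)\le2\sqrt2\cos\beta+0.24 .\tag{3.6}$$
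In the remaining steps, only convergents with large denominators are considered.

*Step 1. A corner $r<\alpha$ has $\beta\notin[0,\pi]$, and a corner $r>\alpha$ has $\beta\notin[-\pi,0]$, modulo $2\pi$.*

The two cases are symmetric, so suppose $r<\alpha$ and $\beta\in[0,\pi]$. By (3.6), $V(d)\ge m\sqrt d$, where
$$m=\sqrt2(\cos\beta+\sin\beta)-\frac\pi3 .$$
If $\cos\beta\ge-1/5$, then $\cos\beta+\sin\beta\ge(\sqrt{24}-1)/5$. Thus $m>0.05$, contradicting (3.3).

If $\cos\beta<-1/5$, use $V(d)\ge\min(0,m)$ and $|\cos\beta|+\sin\beta\ge1$ to obtain
$$V(d)-V(2i)\ge\min\Big\{\frac{2\sqrt2}5,\ \sqrt2-\frac\pi3\Big\}-0.24>0.12 .$$
This contradicts (3.4).

*Step 2. Two consecutive convergents are not both corners.*

Suppose $r<\alpha<r'$ are such a pair, with associated numbers $d,d'$. Then $d+d'\le1$. Indeed,
$$d+d'=\frac{X+Y}{1+XY},$$
where $X\in(0,1]$ is the ratio of the smaller denominator to the larger, and $Y\in(0,1)$ is the ratio of the smaller error $|q\alpha-p|$ to the larger.

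By Lemma 3.1, $\beta(r')=\beta+\pi/4$, where $\beta=\beta(r)$. Step 1 therefore forces $\beta\in(-\pi/4,0)$ modulo $2\pi$. Adding the inequalities supplied by (3.3) and (3.6) at $r$ and $r'$, we get
$$\sin\frac\pi4\le\sin\Big(\beta+\frac\pi4\Big)+\sin(-\beta)\le0.04+\frac\pi6(d+d')<0.57 ,$$
which is false.

*Step 3. If the convergent $r_k$ is a spiral point, the next partial quotient $m_{k+1}$ is at most $4$.*

By (3.5) and Lemma 3.2(ii), $\pi d^{3/2}>0.3$. Hence $d>1/5$. On the other hand, $d<1/m_{k+1}$.

*Step 4. Conclusion.*

By Step 2, the convergents are alternately corners and spiral points. So the corners all lie on one side of $\alpha$. Suppose they lie on the left, and let $r_k=p_k/q_k$ be a spiral point. The fractions
$$\frac{p_{k-1}+lp_k}{q_{k-1}+lq_k},\qquad0\le l\le m_{k+1},$$
increase from $r_{k-1}$ to $r_{k+1}$. Successive ones are neighbours. Each is a neighbour of $r_k$, and hence a corner. Lemma 3.1 yields
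$$\beta(r_{k+1})=\beta(r_{k-1})+m_{k+1}\frac\pi4\pmod{2\pi}.$$
By Step 3, these increments lie in $[\pi/4,\pi]$. A sequence with such increments meets $[0,\pi]$ modulo $2\pi$ infinitely often, contradicting Step 1.

If the corners lie on the right, the increments change sign and the sequence meets $[-\pi,0]$, again contradicting Step 1. This proves (3.2). ∎

**Proof of Corollary 2.6.** Theorem 2.5, with $c=\pm i$, excludes irrational multiples of $\pi$. At a corner for $\theta_3$, letting $y\downarrow0$ in the series for $\theta_3(p/q+iy)$ shows that $\omega=\omega(p/q)$ is the normalised sum in the statement. By Lemma 3.2,
$$R(\pi p/q+h)-R(\pi p/q)=-\sqrt{\pi/q}\;\omega\,(-ih)^{1/2}-\frac{ih}2+O(|h|^{3/2}).$$
At spiral points the first term is absent, so there is no extremum. At corners, the imaginary part is negative on both sides exactly when
$$\operatorname{Im}(\omega e^{-i\pi/4})\ge0\quad\text{and}\quad\operatorname{Im}(\omega e^{i\pi/4})>0 .$$
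This means $\omega\in\{e^{i\pi/4},i\}$. The minima follow because the function is odd. ∎

## 4. Proof of the timing conditions

We prepare the proof with three lemmas.

**Lemma 4.1.** *Let $c\neq0$ and $D(h)=\operatorname{Re}\,c\,[R_{\rm o}(s+h)-R_{\rm o}(s)]$.*

(i) *If $s\notin\mathcal S(c)$, then $\limsup_{h\to0}|h|^{-3/4}D(h)>0$.*

(ii) *If $s\in\mathcal S(c)$, then $D(h)\le C|h|^{3/2}$. If moreover $q$ is odd and the inequality in (2.5) is strict, then $D(h)\le-\gamma|h|^{1/2}$ for some $\gamma>0$ and all small $h$.*

*Proof.* Irrational $s/\pi$ is covered by Theorem 2.5. So let $s=\pi p/(4q)$ and take $\vartheta=\theta_2$. If $q$ is even, Lemma 3.2(ii) gives $D(h)=O(|h|^{3/2})$.

If $q$ is odd, letting $y\downarrow0$ in the series for $\theta_2(p/q+iy)$ shows that $q^{-1/2}\omega(p/q)$ is the mean of $e^{in^2s}$ over the odd residues $n$ modulo $2q$. Represent these residues by $n=q+8l$, $0\le l<q$. Gauss's evaluation gives
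$$\omega(p/q)=q^{-1/2}e^{i\pi pq/4}\sum_{l=0}^{q-1}e^{2\pi i\,8pl^2/q}=G(p,q).$$
Hence, by Lemma 3.2(i), for $\pm h>0$,
$$D(h)=-\tfrac12\sqrt{\pi|h|/q}\ \operatorname{Re}\big(cG(p,q)e^{\mp i\pi/4}\big)+O(|h|^{3/2}).$$
Both assertions follow. ∎

**Lemma 4.2.** *Let $\xi,\varphi\in H^1(0,\pi)$, with $\varphi(0)=\varphi(\pi)$, and put $c=(\xi(0)+\xi(\pi))\overline{\varphi(0)}$. As $h\to0$,*
$$\big\langle(e^{A(s+h)}-e^{As})\xi,\varphi\big\rangle=\frac4\pi\operatorname{Re}\,c\,[R_{\rm o}(s+h)-R_{\rm o}(s)]+o(|h|^{3/4}),\tag{4.1}$$
$$|\Lambda^{-\nu}(e^{Ah}-I)\xi|=o(|h|^{3/4}).\tag{4.2}$$

*Proof.* Integration by parts shows that
$$n(\xi,e_n)-\sqrt{2/\pi}\,\big(\xi(0)-(-1)^n\xi(\pi)\big)$$
is square summable, and likewise for $\varphi$. Therefore
$$n^2(\xi,e_n)\overline{(\varphi,e_n)}=\frac4\pi c\,\mathbf 1_{n\text{ odd}}+d_n,\qquad\sum|d_n|^2<\infty .$$
Splitting the sum at $n=|h|^{-1/2}$ gives
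$$\sum_nn^{-4}|e^{in^2h}-1|^2\le C|h|^{3/2}.\tag{4.3}$$
Any fixed number of terms of $\sum|d_n|n^{-2}|e^{in^2h}-1|$ contribute $O(|h|)$. By (4.3) and the Cauchy–Schwarz inequality, the tail is at most an arbitrarily small multiple of $|h|^{3/4}$. This proves (4.1).

The square of the left side of (4.2) is at most
$$C\sum_n n^{2-4\nu}\,n^{-4}|e^{in^2h}-1|^2 .$$
Since $n^{2-4\nu}\to0$, (4.2) follows from (4.3) in the same way. ∎

**Lemma 4.3.** *If the constraint is effective, there are $\kappa,C_1>0$ and controls $u^\rho,(\bar\tau_k,\bar\xi_k+\rho\eta_k)$, with fixed $\eta_k\in X$, such that for small $\rho>0$*
$$J^\rho\le\bar J-\kappa\rho,\qquad\sup_t|x^\rho(t)-\bar x(t)|\le C_1\rho .$$

*Proof.* If (2.4) fails for some $k$ and $\xi$, take $\eta_k=\xi-\bar\xi_k$ and change nothing else.

If (2.3) fails, choose a time $t_0\in(0,T)$ at which it fails, which is not an impulse time, and which is a Lebesgue point of $H(\cdot,\bar x(\cdot),\bar u(\cdot))$. Choose $u_0\in U$ giving a larger value of $H$ at $t_0$. Replace $\bar u$ by $u_0$ on $[t_0,t_0+\rho]$, and take all $\eta_k=0$.

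In both cases, Gronwall's inequality gives the bound on $x^\rho-\bar x$. Pairing the equation for $x^\rho-\bar x$ with $\psi$, and using dominated convergence, we obtain
$$J^\rho-\bar J=-\int_0^T\big[H(t,\bar x,u^\rho)-H(t,\bar x,\bar u)\big]dt-\rho\sum_k\langle\psi(\bar\tau_k)-\ell_\xi(\bar\tau_k,\bar\xi_k),\eta_k\rangle+o(\rho).$$
The right side is at most $-\kappa\rho$ for some $\kappa>0$ and all small $\rho$. ∎

**Completion of the proof of Theorem 2.1.** Suppose that $s=T-\bar\tau_j\notin\mathcal S(c)$. By Lemma 4.1(i) and (4.1), there are $\gamma>0$ and a sequence of nonzero $h\to0$ along which
$$\big\langle(e^{A(s-h)}-e^{As})\bar\xi_j,\varphi\big\rangle\ge\gamma|h|^{3/4}.\tag{4.4}$$
Fix $\delta>0$ with $\delta C_1|\varphi|\le\gamma/2$, and put $\rho=\delta|h|^{3/4}$. In the control of Lemma 4.3, move the impulse $\xi=\bar\xi_j+\rho\eta_j$ from $\bar\tau_j$ to $\bar\tau_j+h$. Denote the new trajectory and cost by $\hat x$ and $\hat J$.

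Write $\hat x-x^\rho=\zeta+w$, where
$$\zeta(t)=e^{A(t-\bar\tau_j-h)}\xi\,\chi_{[\bar\tau_j+h,T]}(t)-e^{A(t-\bar\tau_j)}\xi\,\chi_{[\bar\tau_j,T]}(t).$$
Strong continuity gives $\rho|(e^{Ah}-I)\eta_j|=o(|h|^{3/4})$. Together with (4.2), this implies
$$\int_0^T|\Lambda^{-\nu}\zeta|\,dt\le|h||\xi|+T|\Lambda^{-\nu}(e^{Ah}-I)\xi|=o(|h|^{3/4}).$$
By (H2),
$$|w(t)|\le C\int_0^t\big(|\Lambda^{-\nu}\zeta|+|w|\big)\,dt',$$
so $\sup|w|=o(|h|^{3/4})$ by Gronwall's inequality. Then (H2) and (H3) give $\hat J-J^\rho=o(|h|^{3/4})$. Using (4.4) and Lemma 4.3, we arrive at
$$\hat J\le\bar J-\kappa\delta|h|^{3/4}+o(|h|^{3/4}),\qquad\langle\hat x(T),\varphi\rangle\ge\mu+\frac\gamma2|h|^{3/4}+o(|h|^{3/4}).$$
For small $h$ in the sequence, the new control is admissible and costs less than $\bar J$. This is a contradiction. ∎

**Remark 4.4.** The rationality conclusion also holds for the Dirichlet Laplacian on the cube $(0,\pi)^n$, with $\varphi=1$ and a nonzero constant impulse. There
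$$(e^{At}1,1)=\big(8R_{\rm o}(t)/\pi\big)^n .$$
The function $R_{\rm o}$ is $\frac12$-Hölder and $|R_{\rm o}|\ge2-\pi^2/8>0$. So (4.1) holds with another nonzero constant $c$. Also (4.2) holds, because $1\in\mathcal D(\Lambda^{\beta})$ for all $\beta<1/4$. The rest of the proof is unchanged.

**Proof of Theorem 2.4.** We have $\lambda_1\lambda_2\ne0$ and $\tau_2<T$, since otherwise deleting an impulse would lower the cost. Expand the square in $J$ and use $(e^{At}1,1)=\frac8\pi R_{\rm o}(t)$. As a function of $\tau_2\in(\tau_1,T)$,
$$J=\frac{16}\pi(T-\tau_2)\operatorname{Re}\big[\lambda_1\bar\lambda_2R_{\rm o}(\tau_2-\tau_1)\big]+L(\tau_2).$$
Here $L$ is Lipschitz, because $e^{At}x_0-x_d(t)$ is bounded in $\mathcal D(A)$. By Lemma 4.1(i), this function has no local minimum at $\tau_2$ unless $\tau_2-\tau_1\in\mathcal S(-\lambda_1\bar\lambda_2)$. ∎

## 5. Proof of sharpness

The first lemma turns a cusp of the response function into an optimal time.

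**Lemma 5.1.** *Let $\xi^*,\varphi_0\in X$ with $(\xi^*,e_1)>0$. Let $s\in(0,T)$ and $k_0(t)=\langle e^{At}\xi^*,\varphi_0\rangle$.*

*If $k_0(s+h)-k_0(s)\le C|h|^{3/2}$ for small $h$, then some model problem with $\varphi\in\varphi_0+\mathbb Ce_1$ selects $s$. If $k_0(s+h)-k_0(s)\le-\gamma|h|^{3/4}$ for small $h$, with $\gamma>0$, then some such problem locks at $s$.*

*Proof.* Put $\varphi=\varphi_0+Le^{is}e_1$ and
$$k(t)=\langle e^{At}\xi^*,\varphi\rangle=k_0(t)+L(\xi^*,e_1)\cos(t-s).$$
For large $L>0$ we have $k(s)>0$. The function $k$ inherits the assumed inequality. After enlarging $C$, we have $k(t)-k(s)\le C|t-s|^{3/2}$ on $[0,T]$. Take
$$a(T-t)=\frac2{k(s)}+\Big(1+\frac C{k(s)^2}\Big)|t-s|^{3/2}.$$
The best single impulse at time $T-s$ costs $3/k(s)$. Two or more impulses cost at least $4/k(s)$, and the control with no impulse is not admissible.

A single impulse at time $T-t$ is admissible only if $k(t)>0$. It then costs at least
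$$a(T-t)+\frac1{k(t)}\ \ge\ a(T-t)+\frac1{k(s)}-\frac{k(t)-k(s)}{k(s)^2}\ \ge\ \frac3{k(s)}+|t-s|^{3/2}.$$
Thus $s$ is selected. Under the stronger assumption, the middle expression exceeds $3/k(s)$ by at least $\gamma'|t-s|$ on $[0,T]$, for some $\gamma'>0$. A $C^1$-small change of $a$ then leaves the optimal time unchanged. ∎

For part (ii) we need a theta series with an irrational cusp. We average $\theta_3(Nz)$ over a short orbit of a hyperbolic matrix. This idea is borrowed from the construction of scarred states in [6].

**Lemma 5.2.** *There are arbitrarily large integers $N$, and even $N$-periodic functions $\chi:\mathbb Z\to\mathbb C$, such that*
$$k_1(t)=\operatorname{Re}\sum_{n\ge1}\frac{\chi(n)}{n^2}e^{in^2t}$$
*satisfies $k_1(s+h)-k_1(s)\le-\gamma|h|^{3/4}$ at $s=\pi\sqrt2/N$, for some $\gamma>0$ and all small $h$.*

*Proof.* Let $\lambda=3+2\sqrt2$. Define integers $a_k,b_k$ by $a_k+b_k\sqrt2=\lambda^k$ for $k\in\mathbb Z$. Put
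$$j_k(z)=b_kz+a_k,\qquad g_k(z)=\frac{a_kz+2b_k}{j_k(z)},\qquad(\phi|k)(z)=j_k(z)^{-1/2}\phi(g_kz).$$
This defines an action of $\mathbb Z$ on holomorphic functions on the upper half-plane. No sign ambiguity arises, because the $g_k$ preserve $(-\sqrt2,\sqrt2)$ and the $j_k$ are positive there.

With $y=\operatorname{Im}z$, define
$$\|\phi\|=\sup_z\ y^{1/2}|z^2-2|^{-1/4}|\phi(z)| .$$
We have $(g_kz)^2-2=(z^2-2)/j_k(z)^2$. So, if $\phi$ is invariant, the quantity under the supremum is invariant. It then suffices to take the supremum over the fundamental region
$$\mathcal F=\{z:\ \lambda^{-1}\le|z-\sqrt2|/|z+\sqrt2|\le\lambda\},$$
on which $|z^2-2|\asymp(1+|z|)^2$.

If $\|\phi\|<\infty$, a primitive of $\phi$ extends continuously to the real axis. Let $I_\phi(h)$ be its increment from $\sqrt2$ to $\sqrt2+h$. Integration along three sides of a square gives
$$|I_\phi(h)|\le C\|\phi\|\,|h|^{3/4},\qquad|h|\le1 .\tag{5.1}$$

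*Step 1. A function with a cusp.* Let $P=\sum_{k\in\mathbb Z}j_k^{-1/2}$. For $k\ne0$,
$$|j_k(z)|^{-1/2}\le C\lambda^{-|k|/2}y^{-1/2}.\tag{5.2}$$
Hence $P$ is holomorphic and invariant, $\|P\|<\infty$, and $I_P$ can be computed term by term.

On the real axis, $j_k(\sqrt2+x)=\lambda^k+b_kx$. For $-1<x<0$, all terms of $P$ are positive. For $x>0$, the boundary value of each term is positive, unless $k<0$ and $j_k<0$, when it is a positive multiple of $i$.

For small $h$, let $l\geq1$ be least with $\lambda^lb_l|h|\ge2$. Then $\lambda^{2l}\asymp1/|h|$. For $x$ between $h/2$ and $h$, we have $|j_{-l}(\sqrt2+x)|\le C|h|^{1/2}$, and $j_{-l}(\sqrt2+x)\le0$ if $h>0$. Consequently there is $\gamma_0>0$ such that
$$I_P(h)\le-\gamma_0|h|^{3/4}\quad(h<0),\qquad\operatorname{Im}I_P(h)\ge\gamma_0h^{3/4}\quad(h>0),$$
where $I_P(h)$ is real for $h<0$. In view of (5.1), a sufficiently small fixed $\delta>0$ gives, for small $h$ of either sign,
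$$\operatorname{Im}\big(e^{-i\delta}I_P(h)\big)\ge\gamma_1|h|^{3/4},\qquad\gamma_1>0 .\tag{5.3}$$

*Step 2. Approximation by a theta series.* For $M\ge1$, put $N=a_Mb_M$ and $B=2b_M^2$. Both are even, and
$$N\asymp\lambda^{2M},\qquad b_{2M}=2N,\qquad a_{2M}=2B+1 .$$
With $w=Nz+B$, direct computation gives
$$j_{2M}(z)=2w+1,\qquad Ng_{2M}(z)=B+\frac w{2w+1}.$$
Since $\theta_3$ has period $2$ and $\theta_3(w/(2w+1))=(2w+1)^{1/2}\theta_3(w)$, the function $\Theta(z)=\theta_3(Nz)$ satisfies $\Theta|2M=\Theta$. Therefore
$$P_M=\sum_{k=-M}^{M-1}\Theta|k$$
is invariant. From $|\theta_3(z)-1|\le y^{-1/2}$ we get
$$|(\Theta|k)(z)-j_k(z)^{-1/2}|\le\Big(\frac{|j_k(z)|}{Ny}\Big)^{1/2}\le\Big(\frac{\lambda^{|k|}(1+|z|)}{Ny}\Big)^{1/2}.$$
Sum this on $\mathcal F$, and use (5.2) for the remaining terms of $P$. The result is
$$\|P_M-P\|\le C\lambda^{M/2}N^{-1/2}+C\lambda^{-M/2}\longrightarrow0 .$$
By (5.1), inequality (5.3) holds for $P_M$, with $\gamma_1/2$, once $M$ is large.

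*Step 3. The Fourier series.* Consider the space of series $\sum_{n\in\mathbb Z}\chi_0(n)e^{i\pi n^2z/N}$, with $\chi_0$ even and $N$-periodic. It contains $\Theta$. It is preserved by $z\mapsto z+1$, because $N$ is even. By Poisson summation it is also preserved by $\phi\mapsto(-iz)^{-1/2}\phi(-1/z)$. These two substitutions generate $SL_2(\mathbb Z)$, so the space contains every $\Theta|k$, and hence $P_M$.

A primitive of $P_M$ is thus
$$\chi_0(0)z+\frac{2N}{i\pi}\sum_{n\ge1}\frac{\chi_0(n)}{n^2}e^{i\pi n^2z/N}.$$
The linear term is negligible in (5.3), and the lemma follows with $\chi=e^{-i\delta}\chi_0$. ∎

**Completion of the proof of Theorem 2.3.** For (i), take $\xi^*=1$ and $\varphi_0=\bar c/2$. Then $k_0=\frac4\pi\operatorname{Re}(cR_{\rm o})$, and Lemmas 4.1(ii) and 5.1 apply.

For (ii), take $N>\pi\sqrt2/T$ and $\chi$ from Lemma 5.2. Put
$$\xi^*=\pi-\sigma=\sqrt{2\pi}\sum_{n\ge1}\frac{e_n}n,\qquad\varphi_0=\sum_{n\ge1}\frac{\overline{\chi(n)}}n\,e_n .$$
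The function $\chi$ is a linear combination of the functions $\cos(2\pi ln/N)$. So $\varphi_0$ is a finite combination of translated sawtooth functions, and is piecewise affine. Finally $k_0=\sqrt{2\pi}\,k_1$, and Lemma 5.1 gives a model problem that locks at $\pi\sqrt2/N$. ∎
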